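\documentclass[onecolumn,11pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\B}{\mathcal{B}}

\begin{document}
\title{Two-Unicast-$Z$ Networks Beyond Rate $(1,1)$: Exact Cut-Based Guarantees and Fundamental Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-unicast-$Z$ networks on directed acyclic graphs with unit-capacity edges. Rate $(1,1)$ is known to be achievable whenever the two minimum cuts and the generalized network sharing (GNS) bound permit it, while the same statement for rate $(2,1)$ is false. Apart from a bounded set of rate pairs, we determine which pairs behave like $(1,1)$. Let $R\ge R'>0$ be the two rates, in either order, and let $k=\lceil R\rceil$. If $k\ge4$ or $R+R'\le k+1$, then the three cut bounds guarantee achievability exactly when $kR+(k-1)R'\le k^2$. We also show that, for integers $k\ge l\ge1$, minimum cuts of at least $k$ and $l$ and a GNS bound of at least $k+1$ guarantee the sum rate $k+1/(k-l+1)$ and no more. The only exception is $k=l=2$, where the exact guarantee is $8/3$. The codes are linear, and the converses hold for all codes. Finally, we show that zero-error achievability of rate $(k,1)$, with $k$ part of the input, is as hard as general network coding, and that non-linear codes outperform linear codes at one such rate.
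\end{abstract}

\section{Introduction}

Minimum cuts determine the capacity of a single unicast session. With two sessions this is no longer so, and the two-unicast problem already contains the general network coding problem \cite{KATW}. It is therefore useful to know how much the cuts of a network still guarantee.

We consider this question for two-unicast-$Z$ networks \cite{ZCM}, in which the second destination knows the first message. Three cut bounds apply: the minimum cuts $c_1,c_2$ of the two sessions bound the individual rates, and the size $g$ of a smallest generalized network sharing (GNS) cut bounds their sum \cite{KATW}. These bounds suffice for rate $(1,1)$. This follows from results on two-unicast networks \cite{WS,SD,WKT}, and has been reproved for the $Z$ case by alignment \cite{ZCM} and by commutative algebra \cite{FC}. They also suffice for rates $(k,1)$ in a special class of networks \cite{ZCM13}, but not in general. Fahim and Cadambe \cite{FC}, following a two-unicast example in \cite{KATW}, gave a network with $(c_1,c_2,g)=(2,1,3)$ and sum capacity $5/2$. For larger rates, random linear coding gives inner bounds in terms of ordinary minimum cuts \cite{HR,XZGH}. When the three cut bounds are all that is known, these do not guarantee a sum rate above $\max\{c_1,c_2\}$.

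Our first contribution extends both the feasibility theorem and the counterexample of \cite{FC} to a pair of exact results. Call a rate pair \emph{cut-determined} if it is achievable in every network whose three cut bounds allow it. Let $R\ge R'>0$ be its two rates and $k=\lceil R\rceil$. Theorem~\ref{thm:main} shows that, if $k\ge4$ or $R+R'\le k+1$, the pair is cut-determined exactly when
\begin{equation}\label{eq:line}
kR+(k-1)R'\le k^2 .
\end{equation}
In particular, this settles every pair in which one rate is at most one, and every pair in which one rate exceeds three. Theorem~\ref{thm:sum} finds the least possible sum capacity under the conditions $c_1\ge k$, $c_2\ge l$, $g\ge k+1$, for all integers $k\ge l\ge1$. It is $k+1/(k-l+1)$, except that it is $8/3$ for $k=l=2$. The feasibility of $(1,1)$ is the case $k=l=1$, and the counterexample of \cite{FC} is the converse for $k=2$, $l=1$.

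From \cite{FC} we take the idea of combining the Nullstellensatz with homogeneity. There it is applied to a single interference polynomial, which restricts it to unit rates. We apply it to one irreducible factor of the determinant of the interference matrix, selected by means of two extremal minimum cuts. The resulting scalar code occupies one coordinate of a vector code, and the other coordinates carry a generic code. Precoding is done jointly across coordinates, as for parallel interference channels \cite{CJ}, using the known capacity region of a linear $Z$-channel \cite{EC,XZGH,ZCM}.

Our second contribution concerns the rates $(k,1)$ themselves. The reductions of \cite{KATW} and \cite{FC} turn an $m$-unicast problem into a question about the rates $(m-1,m)$ and $(m,m)$, respectively, so both sessions grow with $m$. The latter shows that linear codes can fail to achieve $(10,10)$ exactly when non-linear codes succeed. We show that the second session can be kept at unit rate, at the price of a larger first rate. It follows that zero-error achievability of $(k,1)$ is undecidable, and that for some $k$ an achievable pair $(k,1)$ cannot even be approached by linear codes.

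Sections~\ref{sec:model} and~\ref{sec:alg} give the model and the algebraic background. Section~\ref{sec:det} constructs the scalar code. Section~\ref{sec:ach} states the two main theorems and proves achievability, and Section~\ref{sec:conv} proves the converses. Section~\ref{sec:nonlin} treats the rates $(k,1)$, and Section~\ref{sec:conc} lists what remains open.

\section{System Model}\label{sec:model}

\subsection{Networks and achievable rates}
A two-unicast-$Z$ network is a directed acyclic graph with unit-capacity edges, possibly parallel, and four distinct nodes $s_1,s_2,t_1,t_2$. Source $s_i$ holds a uniform message $W_i$ for destination $t_i$. The messages are independent, and $t_2$ knows $W_1$. We assume that no edge enters a source or leaves a destination. This can be arranged by attaching new terminals through sufficiently many parallel edges. We write $\In(v)$ and $\Out(v)$ for the edges entering and leaving a node $v$, and $\delta(U)$ for the edges leaving a node set $U$.

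In a code of block length $n$, each edge carries $n$ symbols of a finite alphabet, and $W_i$ consists of $\lceil nR_i\rceil$ symbols. The pair $(R_1,R_2)$ is \emph{zero-error achievable} if some code of these rates makes no errors. It is \emph{achievable} if it lies in the closure of the pairs for which the error probability can be made arbitrarily small. The \emph{sum capacity} is the largest achievable $R_1+R_2$.

\subsection{GNS bound}
Let $c_1$, $c_2$ and $c_{21}$ be the minimum cuts from $s_1$ to $t_1$, from $s_2$ to $t_2$, and from $s_2$ to $t_1$. A \emph{GNS cut} is a set of edges meeting every path of these three kinds, and $g$ is the smallest size of a GNS cut. Every achievable pair satisfies \cite{KATW}
\begin{equation}\label{eq:cuts}
R_1\le c_1,\qquad R_2\le c_2,\qquad R_1+R_2\le g .
\end{equation}

\begin{definition}
A rate pair is \emph{cut-determined} if it is achievable in every two-unicast-$Z$ network in which it satisfies \eqref{eq:cuts}.
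\end{definition}

The \emph{reverse} of a network is obtained by reversing every edge and taking $t_2,t_1,s_2,s_1$ as the new $s_1,s_2,t_1,t_2$. This exchanges $c_1$ and $c_2$ and preserves $g$.

\subsection{Algebraic framework for linear network coding}
We use the framework of \cite{KM} over the algebraic closure $\mathbb K$ of $\mathbb F_2$. Any particular code lies in a finite subfield. The edges leaving the sources carry free inputs. Every other edge $f$ carries a combination of the edges $e$ that enter its tail, with coefficients $\beta_{e,f}$. Let $\G_{ij}$ be the transfer matrix from $\Out(s_i)$ to $\In(t_j)$, acting on row vectors. A code of block length $n$ is a scalar code on the graph with $n$ copies of each edge.

We use the following standard fact \cite{Lin,KM}. A minor of a transfer matrix is a signed sum of distinct monomials in the $\beta_{e,f}$, one for each system of edge-disjoint paths joining its rows to its columns. The monomial of a system is the product of the $\beta_{e,f}$ over consecutive edges $e,f$ of its paths.

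\begin{definition}
The \emph{profile} of a linear code is $(r_1,r_2,\sigma)$, where $r_i=\rk\G_{ii}$ and
\[
\sigma=\rk\begin{bmatrix}\G_{11}\\ \G_{21}\end{bmatrix}+\rk\begin{bmatrix}\G_{21}&\G_{22}\end{bmatrix}-\rk\G_{21}.
\]
\end{definition}

\begin{lemma}[\cite{EC,XZGH,ZCM}]\label{lem:Z}
Let $m_1,m_2\ge0$ be integers with $m_1\le r_1$, $m_2\le r_2$ and $m_1+m_2\le\sigma$. Then linear precoding and decoding deliver $m_i$ symbols from $s_i$ to $t_i$, for $i=1,2$, without error.
\end{lemma}

A proof is included in Appendix A. We will use three further observations.

First, if two codes run on disjoint copies of the edges, the transfer matrices are block diagonal and the profiles add. Hence $(R_1,R_2)$ is achievable by linear codes whenever $(R_1,R_2,R_1+R_2)$ is dominated by a convex combination of profiles, each divided by its block length.

Second, since $\mathbb K$ is infinite, there is a \emph{generic code} in which each of the five ranks above equals the corresponding minimum cut. Its $\sigma$ is at least the minimum cut from $\{s_1,s_2\}$ to $t_1$, and at least $\max\{c_1,c_2\}$.

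Third, after precoding and decoding, a successful linear code has $\G_{11}$ and $\G_{22}$ invertible and $\G_{21}=0$. Transposing all its coefficients gives a successful code for the reverse network, with the two rates exchanged.

\section{Commutative Algebra Background}\label{sec:alg}

Assign an integer weight, possibly negative, to each variable. A polynomial is \emph{homogeneous} if all its monomials have the same total weight.

\begin{lemma}\label{lem:hom}
Every factor of a nonzero homogeneous polynomial is homogeneous.
\end{lemma}
\begin{proof}
The parts of highest weight of two factors have a nonzero product, and so do their parts of lowest weight. These two products have different weights unless both factors are homogeneous.
\end{proof}

\begin{lemma}\label{lem:null}
If an irreducible polynomial $\varphi$ over $\mathbb K$ divides none of $D_1,\dots,D_j$, then $\varphi$ has a zero at which no $D_i$ vanishes.
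\end{lemma}
\begin{proof}
Otherwise Hilbert's Nullstellensatz \cite{CLO} shows that $\varphi$ divides a power of $D_1\cdots D_j$. This is impossible because $\varphi$ is prime.
\end{proof}

\section{Application of the Nullstellensatz to the Interference Determinant}\label{sec:det}

In this section $\G_{21}$ is square. We show that a GNS bound exceeding its order allows us to make it singular, while the other two ranks in $\sigma$ stay full.

\begin{theorem}\label{thm:square}
Suppose that $|\Out(s_2)|=|\In(t_1)|=c_{21}=l\ge1$ and $g\ge l+1$. Then some scalar code has profile at least
\[
\big(\max\{c_1-1,1\},\ \max\{c_2-1,1\},\ l+1\big).
\]
\end{theorem}

\begin{proof}
Let $\Delta=\det\G_{21}$. Its monomials correspond to the systems of $l$ edge-disjoint paths from $s_2$ to $t_1$, which we call \emph{linkings}. Call a node set $U$ \emph{tight} if $s_2\in U$, $t_1\notin U$ and $|\delta(U)|=l$. A linking uses every edge leaving a tight set and no edge entering it. By submodularity, tight sets are closed under union and intersection. Both $\{s_2\}$ and the complement of $\{t_1\}$ are tight. We may therefore let $A$ be the smallest tight set containing $s_1$, and $B$ the largest tight set not containing $t_2$.

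\emph{Step 1: choosing a factor.} The set $\delta(A)$ meets all paths from the sources to $t_1$, and $\delta(A\cap B)$ meets all paths from $s_2$ to $t_2$. Both have $l$ edges, and they are different because $g>l$. Choose $e_0\in\delta(A\cap B)\setminus\delta(A)$. Its head $v$ lies in $A\setminus B$, and in particular $v\ne t_1$. In any given linking, $e_0$ is followed by some edge $f_0$, so $\beta_{e_0,f_0}$ occurs in $\Delta$. Let $\varphi$ be an irreducible factor of $\Delta$ in which it occurs.

\emph{Step 2: the two ends of the factor.} Start with $e=e_0$, and replace $e$ by $e'$ as long as some $\beta_{e',e}$ occurs in $\varphi$. Since the graph is acyclic, we reach an edge $e$ for which some $\beta_{e,\cdot}$, but no $\beta_{\cdot,e}$, occurs in $\varphi$. Moving forward from $f_0$ in the same way, we reach an edge $f$ for which some $\beta_{\cdot,f}$, but no $\beta_{f,\cdot}$, occurs in $\varphi$.

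Every variable of $\varphi$ occurs in $\Delta$. Thus each edge on the resulting path from $e$ through $v$ to $f$ belongs to some linking, and so enters neither $A$ nor $B$. Since $v\in A\setminus B$, the head of $e$ lies in $A$ and the tail of $f$ lies outside $B$.

\emph{Step 3: homogeneity.} Give weight $1$ to the variables $\beta_{e,\cdot}$, weight $-1$ to the variables $\beta_{\cdot,e}$, and weight $0$ to the rest. Every monomial of $\Delta$ has weight $1$ if $e\in\Out(s_2)$, and weight $0$ otherwise. By Lemma~\ref{lem:hom}, $\varphi$ is homogeneous, and by the choice of $e$ its weight is positive. Hence $\varphi$ vanishes when all $\beta_{e,\cdot}$ are set to zero. A minor that has a path system avoiding $e$ does not vanish under this substitution, so it is not divisible by $\varphi$. The symmetric argument shows the same for a minor that has a path system avoiding $f$.

\emph{Step 4: the surviving minors.} There are $l$ edge-disjoint paths from $\{s_1,s_2\}$ to $t_1$ that avoid $e$. Otherwise, by Menger's theorem, $e$ leaves a tight set containing $s_1$. Such a set contains $A$, and hence the head of $e$, a contradiction. Likewise, there are $l$ edge-disjoint paths from $s_2$ to $\{t_1,t_2\}$ that avoid $f$. Otherwise $f$ leaves a tight set that omits $t_2$, and such a set is contained in $B$. Finally, for $i=1,2$, at least $c_i-1$ edge-disjoint paths from $s_i$ to $t_i$ avoid $e$.

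By Step 3 and Lemma~\ref{lem:null}, there is a code at which $\varphi=0$ and none of the four corresponding minors vanishes. For this code,
\[
\rk\G_{21}\le l-1,\qquad \rk\begin{bmatrix}\G_{11}\\ \G_{21}\end{bmatrix}=\rk\begin{bmatrix}\G_{21}&\G_{22}\end{bmatrix}=l,\qquad r_i\ge c_i-1 .
\]
The first two relations give $\sigma\ge l+1$ and $r_1,r_2\ge1$.
\end{proof}

\section{Feasibility Beyond Rate $(1,1)$}\label{sec:ach}

We now state the main results. Their achievability parts are proved in this section and their converse parts in the next.

\begin{theorem}\label{mainlabel}\label{thm:main}
Let $R_1,R_2>0$, and put $R=\max\{R_1,R_2\}$, $R'=\min\{R_1,R_2\}$ and $k=\lceil R\rceil$.
\begin{enumerate}
\item[(a)] If \eqref{eq:line} holds, then $(R_1,R_2)$ is cut-determined, and linear codes suffice.
\item[(b)] If \eqref{eq:line} fails, and $k\ge4$ or $R+R'\le k+1$, then $(R_1,R_2)$ is not cut-determined.
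\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sum}
Let $k\ge l\ge1$ be integers. Among two-unicast-$Z$ networks with $c_1\ge k$, $c_2\ge l$ and $g\ge k+1$, the least sum capacity is
\[
k+\frac1{k-l+1}\quad\text{if }(k,l)\ne(2,2),\qquad\text{and}\qquad \frac83\quad\text{if }(k,l)=(2,2).
\]
Every such network attains this sum rate with a linear code. The same statements hold with $c_1$ and $c_2$ exchanged.
\end{theorem}

\subsection{An intermediate result}
Call a network \emph{$(k,l)$-normal} if $|\In(t_1)|=c_1=k$, $|\Out(s_2)|=c_2=l$ and $g\ge k+1$.

A network with $c_1\ge k$, $c_2\ge l$ and $g\ge k+1$ can be made normal by attaching a new first destination through $k$ parallel edges and a new second source through $l$ parallel edges. To check that $g\ge k+1$ is preserved, consider a GNS cut of the new network. If it contains all $k$ new edges at the destination, it needs a further edge for the second session. If it contains all $l$ new edges at the source, it needs $k$ further edges for the first session. In every other case its old edges form a GNS cut of the old network. A code for the new network gives a code with the same rates for the old one, so it suffices to treat normal networks.

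\begin{lemma}\label{lem:vector}
Let $k\ge l\ge1$ and $p=k-l+1$. A $(k,l)$-normal network has a linear code of block length $p$ with profile at least
\begin{equation}\label{eq:profile}
\big((p-1)k+1,\ (p-1)l+1,\ pk+1\big).
\end{equation}
If $k=l$, it also has a scalar code with profile at least $(k-1,k-1,k+1)$.
\end{lemma}

\begin{proof}
If $c_{21}<l$, the generic scalar code has profile $(k,l,k+l-c_{21})$, which is at least $(k,l,k+1)$, and both assertions follow. Assume that $c_{21}=l$. The second assertion then follows from Theorem~\ref{thm:square}.

Let $A$ be the smallest node set with $s_1,s_2\in A$, $t_1\notin A$ and $|\delta(A)|=k$. By augmenting a maximum flow from $s_2$, we obtain $k$ edge-disjoint paths from the sources to $t_1$, of which $l$ start at $s_2$. Call these $l$ paths $P_1,\dots,P_l$. Each of the $k$ paths leaves $A$ once and never returns. Let $\N'$ consist of the edges with both ends in $A$, together with the edges of $P_1,\dots,P_l$.

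We claim that $\N'$ has no GNS cut $S$ with $|S|\le l$. Such a cut would consist of exactly one edge from each $P_i$. Form $S^*$ as follows. For each $i$, keep the edge of $S$ on $P_i$ if its tail is in $A$, and otherwise replace it by the edge on which $P_i$ leaves $A$. Then add the $k-l$ edges of $\delta(A)$ that lie on no $P_i$. Thus $|S^*|=k$.

Suppose that a path from a source avoids $S^*$ and leaves $A$. Its first edge in $\delta(A)$ lies on some $P_i$, strictly after the edge of $S$ on $P_i$. Continuing along $P_i$ gives a path to $t_1$ in $\N'$ that avoids $S$, which is impossible. So every path from a source that avoids $S^*$ stays inside $A$. It then lies in $\N'$ and avoids $S$. Hence $S^*$ is a GNS cut of the whole network, contradicting $g\ge k+1$.

Theorem~\ref{thm:square} now gives a scalar code on $\N'$ with profile at least $(1,1,l+1)$. Run it on one of the $p$ copies of each edge of $\N'$, and run a generic code on all remaining copies of all edges. At least $p-1$ copies of every edge remain, so the generic code has $r_1\ge(p-1)k$ and $r_2\ge(p-1)l$.

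To bound its $\sigma$, let $U$ contain both sources but not $t_1$. If $|\delta(U)|\ge k+1$, the number of remaining copies in $\delta(U)$ is at least
\[
(p-1)(k+1)=pk-l .
\]
If $|\delta(U)|=k$, then $U\supseteq A$, and $\delta(U)$ consists of one edge from each of the $k$ paths. Only the $l$ edges on the $P_i$ belong to $\N'$, so again $pk-l$ copies remain. The generic code therefore has $\sigma\ge pk-l$. Adding the two profiles gives \eqref{eq:profile}.
\end{proof}

Combining Lemma~\ref{lem:vector} with the generic scalar code, whose profile is at least $(k,l,k)$, gives the following.

\begin{corollary}\label{cor:region}
Let $k\ge l\ge1$, $c_1\ge k$, $c_2\ge l$ and $g\ge k+1$. For $0\le\gamma\le1/(k-l+1)$, linear codes achieve all pairs with
\[
R_1\le k-(k-1)\gamma,\qquad R_2\le l-(l-1)\gamma,\qquad R_1+R_2\le k+\gamma .
\]
If $k=l$, scalar linear codes achieve all integer pairs with $R_1+R_2\le k+1$ and $R_1,R_2\le\max\{k-1,1\}$.
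\end{corollary}

For $k=1$, the last sentence is the feasibility theorem of \cite{FC}.

\subsection{Achievability proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
By reversal, assume that $R_1\ge R_2$. Put $l=\lceil R_2\rceil$ and $\gamma=R_1+R_2-k$. In a network satisfying \eqref{eq:cuts}, we have $c_1\ge k$ and $c_2\ge l$. If $\gamma\le0$, the generic code suffices. Otherwise $g\ge k+1$, and we verify the conditions of Corollary~\ref{cor:region}.

Inequality \eqref{eq:line} is equivalent to $R_1\le k-(k-1)\gamma$, and also to $k\gamma\le R_2$. If $l=1$, the latter gives $\gamma\le1/k$, and $R_2\le1$ holds as required.

Suppose that $l\ge2$. Since $R_1>k-1$, we get $\gamma<1/(k-1)$ and $R_2<k/(k-1)$. So $l=2$, and $\gamma$ is in the allowed range. It remains to show that $R_2\le2-\gamma$. If $k=2$, then $R_2\le R_1\le2-\gamma$. If $k\ge3$, then $R_2<3/2$ and $\gamma<1/2$.
\end{proof}

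\begin{proof}[Proof of achievability in Theorem~\ref{thm:sum}]
Let $p=k-l+1$. The sum of the first two entries of \eqref{eq:profile} exceeds the third by $(p-2)(l-1)$. If $p\ge2$ or $l=1$, this is nonnegative, and Lemma~\ref{lem:Z} delivers $pk+1$ symbols in block length $p$. If $k=l\ge3$, Corollary~\ref{cor:region} gives the pair $(k-1,2)$. If $k=l=2$, it gives $(4/3,4/3)$ with $\gamma=2/3$. Reversal covers the exchanged statement.
\end{proof}

\section{Insufficiency of Edge Cut Bounds}\label{sec:conv}

We describe networks in terms of \emph{cells}. A cell is a unit edge with its own two endpoints. A source or cell \emph{feeds} a cell or destination if it is joined to it by a bundle of parallel edges, more numerous than the cells of the network. Minimum cuts then consist of cells. We use the same letter for a cell and for the symbols it carries, which are a function of whatever feeds it.

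Entropies are normalized so that each cell has entropy at most one. We omit the terms that come from Fano's inequality. Each argument uses it a bounded number of times, and these terms vanish with the error probability.

\subsection{A family of networks}
A \emph{block of length $p$} has the following cells:
\begin{itemize}
\item $d$, which is fed by $s_1$;
\item $b$, which is fed by $s_2$ and $d$, and feeds $t_1$ and $t_2$;
\item $u_1,\dots,u_p$, which are all fed by $s_1$ and form a chain: $s_2$ feeds $u_1$, each $u_i$ with $i<p$ feeds $u_{i+1}$, and $u_p$ feeds $t_2$;
\item $v_1,\dots,v_p$, where $v_i$ is fed by $u_i$ and $d$, and feeds $t_1$.
\end{itemize}
The network $\N(p,m;n_0,n_1,n_2)$ consists of $m$ blocks of length $p$ and some extra cells. There are $n_0$ extra cells that are fed by both sources and feed both destinations. For $i=1,2$, there are $n_i$ extra cells that are fed only by $s_i$ and feed only $t_i$. Put
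\[
K=m(p+1)+n_0+n_1,\qquad \gamma=R_1+R_2-K-n_2 .
\]

\begin{claim}\label{cl:cuts}
This network has $c_1\ge K$, $c_2\ge2m+n_0+n_2$ and $g\ge K+m+n_2$.
\end{claim}
\begin{proof}
In each block, the first session has disjoint paths through $(d,b)$ and through the pairs $(u_i,v_i)$. The second session has disjoint paths through $b$ and through the chain.

A GNS cut contains every extra cell, and it contains the cell $b$ of each block. If it contains $d$, it also needs a cell from each pair $(u_i,v_i)$. If it does not contain $d$, it needs every $v_i$ and a cell of the chain. In both cases it contains at least $p+2$ cells of the block.
\end{proof}

\begin{claim}\label{cl:conv}
Every achievable pair in this network satisfies $p\gamma\le m$ and $R_1+p\gamma\le K$.
\end{claim}
\begin{proof}
Let $Y$ be the $K$ cells that feed $t_1$. In block $j$, put $h_j=H(u_p\mid W_1,Y)$, and let $h=\sum_jh_j$. Since $Y$ determines $W_1$, and $W_1$ and the input of $t_2$ determine $W_2$,
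\begin{equation}\label{eq:sumY}
R_1+R_2\le H(Y)+h+n_2 .
\end{equation}
In each block, $d$ is a function of $W_1$, and $u_p$ is a function of $(u_i,W_1)$. Hence $H(u_i\mid d,v_i)\ge h_j$. As $v_i$ is a function of $(u_i,d)$,
\[
H(v_i\mid d)=H(u_i\mid d)-H(u_i\mid d,v_i)\le1-h_j .
\]
Adding the entropies of $d$, $b$ and the extra cells gives $H(Y)\le K+m-ph$. Given $W_2$, the cell $b$ is a function of $d$, so the same sum gives
\[
R_1\le H(Y\mid W_2)\le K-ph .
\]
By \eqref{eq:sumY}, $\gamma\le h-(K-H(Y))$, where $K-H(Y)\ge0$. Therefore $R_1+p\gamma\le K$, and $p\gamma\le ph-(K-H(Y))\le m$.
\end{proof}

Transposition applies only to linear codes, so the reverse network needs its own proof.

\begin{claim}\label{cl:rev}
Every achievable pair in the reverse network satisfies $p\gamma\le m$ and $R_2+p\gamma\le K$.
\end{claim}
\begin{proof}
In a reversed block, $s_2$ feeds every $v_i$, and both sources feed $b$. The cell $u_i$ is fed by $v_i$ and $u_{i+1}$, with $s_1$ in place of $u_{p+1}$. The cell $d$ is fed by $b$ and all the $v_i$. Destination $t_1$ is fed by $u_1$ and $b$, and destination $t_2$ by $d$ and all the $u_i$. The $n_1$ private cells now serve the second session, and the $n_2$ private cells serve the first.

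Let $U_i$ and $V_i$ collect the cells $u_i$ and $v_i$ of all blocks, and put $\eta_i=H(V_i\mid U_i,\dots,U_p,W_1)$. Consider the $K+n_2$ cells consisting of $U_i$, all $V_j$ with $j\ne i$, the cells $b$, and the extra cells. They determine the input of $t_1$, and hence $W_1$. With $W_1$, they determine $U_{i+1},\dots,U_p$. If $V_i$ is added, they determine all cells, and hence $W_2$. So $R_1+R_2\le K+n_2+\eta_i$, that is, $\eta_i\ge\gamma$. Since $U_i$ is a function of $(V_i,U_{i+1},W_1)$,
\[
H(U_i\mid U_{i+1},\dots,U_p,W_1)\le m-\eta_i\le m-\gamma .
\]
The entropy of the input of $t_2$ given $W_1$ is thus at most $m+n_0+n_1+p(m-\gamma)$, so $R_2\le K-p\gamma$.

Finally, $R_1+R_2$ is at most the entropy of the input of $t_1$, plus the entropy of the input of $t_2$ given that input and $W_1$. Hence
\[
R_1+R_2\le(2m+n_0+n_2)+(m+n_1)+(p-1)(m-\gamma).
\]
The right side equals $K+m+n_2-(p-1)\gamma$, which gives $p\gamma\le m$.
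\end{proof}

\subsection{Converse proofs}
We give the arguments for $R_1\ge R_2$ and for $c_1\ge k$, $c_2\ge l$. The exchanged statements follow by reversing the networks and using Claim~\ref{cl:rev} in place of Claim~\ref{cl:conv}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Since \eqref{eq:line} fails, $k\ge2$. Suppose first that $R_1+R_2\le k+1$, so that $R_2<2$. By Claim~\ref{cl:cuts}, the pair satisfies \eqref{eq:cuts} in $\N(k-1,1;0,0,0)$. In that network, the second inequality of Claim~\ref{cl:conv} is exactly \eqref{eq:line}. So the pair is not achievable there.

Now let $k\ge4$ and $s=\lceil R_1+R_2\rceil\ge k+2$. The network $\N(1,2;0,k-4,s-k-2)$ has $K=k$ and satisfies
\[
c_1\ge k,\qquad c_2\ge s-k+2>R_2,\qquad g\ge s .
\]
So \eqref{eq:cuts} holds. But $\gamma=R_1+R_2-s+2>1$ and $R_1>k-1$, which violates $R_1+\gamma\le K$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:sum}]
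For $l\ge2$, let $p=k-l+1$. The network $\N(p,1;l-2,0,0)$ has $K=k$ and the required cuts, and Claim~\ref{cl:conv} gives $R_1+R_2\le k+1/p$.

For $l=1$ and $k\ge2$, make $\N(k-1,1;0,0,0)$ into a $(k,1)$-normal network. Then $kR_1+(k-1)R_2\le k^2$ and $R_2\le1$, so $R_1+R_2\le k+1/k$. For $k=l=1$, take two disjoint edges.

For $k=l=2$ we need a sharper example. Take one block of length one, with cells $d,b,u,v$, and disconnect $t_2$ from $u$ and $b$. Add a cell $z$ fed by $u$ and $b$, and let $z$ and $v$ feed $t_2$. The paths through $(u,v)$ and $(d,b)$ give $c_1\ge2$, and those through $(u,v)$ and $(b,z)$ give $c_2\ge2$. A GNS cut contains $b$ and one of $u,v$. The set $\{b,u\}$ misses the path $s_1,d,v,t_1$, and $\{b,v\}$ misses the path $s_2,u,z,t_2$. So $g\ge3$.

The input of $t_2$ is still a function of $u$ and $Y=(b,v)$, so the proof of Claim~\ref{cl:conv} gives $2R_1+R_2\le4$. Also,
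\[
R_2\le1+H(v\mid W_1),\qquad R_2\le H(u,b\mid W_1)\le1+H(b\mid v,W_1),
\]
where the last step holds because $v$ is a function of $(u,W_1)$. Adding these and using $R_1\le2-H(Y\mid W_1)$ gives $R_1+2R_2\le4$. Hence $R_1+R_2\le8/3$.
\end{proof}

\section{Insufficiency of Linear Codes with a Unit-Rate Session}\label{sec:nonlin}

By Theorem~\ref{thm:main}, the rates $(k,1)$ with $k\ge2$ are not cut-determined. We now show that they encode arbitrary network coding problems.

A \emph{general instance} $\B$ is a directed acyclic graph with $m$ messages, in which each node holds some messages and demands some messages. It is \emph{solvable} if, over some finite alphabet of size at least two, all demands can be met with one symbol per message and one symbol per edge. The \emph{rate} of a linear code for $\B$ is the ratio of the message dimension to the edge dimension.

\begin{theorem}\label{thm:red}
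Let $\B$ have $m$ messages, $E$ edges and $D$ demands, and put $k=m(m+E)+D$. One can construct a two-unicast-$Z$ network with the following properties.
\begin{enumerate}
\item[(a)] Rate $(k,1)$ is zero-error achievable if and only if $\B$ is solvable.
\item[(b)] There is a constant $C$, depending only on $\B$, with this property: if a linear code over a finite field achieves $(k-\epsilon,1-\epsilon)$ and $C\epsilon<1$, then $\B$ has a linear code over that field of rate at least $1-C\epsilon$.
\end{enumerate}
\end{theorem}

The construction checks each demand by forcing a cancellation, as in \cite{DZ,KATW,FC}. The new ingredient is a \emph{filter}, which lets a unit edge pass only a fraction $1/m$ of $W_2$.

A filter consists of cells $d,u_1,\dots,u_m,v_1,\dots,v_m$. Source $s_1$ feeds $d$ and all the $u_i$, and $u_i$ feeds $u_{i+1}$ for $i<m$. The cell $v_i$ is fed by $u_i$ and $d$, and feeds $t_1$. The \emph{input} of the filter is $u_1$ and its \emph{output} is $u_m$.

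Use one filter for each message of $\B$, with its input fed by $s_2$, and one filter for each edge of $\B$. The \emph{data} of a node of $\B$ are the outputs of the filters of its incoming edges and of the messages it holds. They feed the input of the filter of each outgoing edge of that node.

Suppose a message is demanded by nodes $\tau_1,\dots,\tau_r$, and let $z_0$ be the output of its filter. For $1\le j\le r$, add a cell $z_j$ fed by $s_1$ and by the data of $\tau_j$. Add also a cell $w_j$ that is fed by $z_{j-1}$ and $z_j$ and feeds $t_1$. Let $z_r$ feed $t_2$. The resulting network is acyclic, and exactly $k$ cells feed $t_1$.

\begin{proof}[Proof of Theorem~\ref{thm:red}(a)]
Suppose that $\B$ is solvable, and identify its alphabet with a cyclic group. Use block length $m$, and let the $m$ symbols of $W_2$ be the messages of $\B$. Give each filter its own $m^2$ symbols $x_{ij}$ of $W_1$. If $y$ is the symbol of the corresponding message or edge of $\B$, put
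\[
d=(x_{11},\dots,x_{m1}),\qquad u_i=(y,x_{i2},\dots,x_{im}),\qquad v_i=(x_{i1},\dots,x_{im}).
\]
Give each demand its own $m$ symbols $x_1,\dots,x_m$ of $W_1$. If $y$ is the demanded message, put $z_j=(y+x_1,x_2,\dots,x_m)$. Obtain $w_j$ from $z_j$ by subtracting the first coordinate of $z_{j-1}$ from its first coordinate. This removes $y$, so $t_1$ recovers $W_1$ by successive substitution. Destination $t_2$ knows $W_1$ and reads each $y$ from $z_r$.

Conversely, consider a zero-error code at rate $(k,1)$. Each cell takes values in a set $\Sigma$ of size $N\ge2$, with $W_1\in\Sigma^k$ and $W_2\in\Sigma$. The decoder at $t_1$ maps $\Sigma^k$ onto $\Sigma^k$, so it is a bijection. We may therefore fix $W_1$ by prescribing arbitrary values for the $k$ cells that feed $t_1$. We do this in two stages, and call $W_1$ \emph{consistent} if it agrees with the values prescribed so far.

\emph{The filters.} In a given filter, let $a_i(d,v_i)$ be the number of values of $u_i$ that, together with $d$, produce $v_i$. Then
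\[
\sum_{v_1,\dots,v_m}\ \sum_d\ \prod_{i=1}^m a_i(d,v_i)=N^{m+1}.
\]
So we can prescribe $v_1,\dots,v_m$ in such a way that
\begin{equation}\label{eq:count}
\sum_d\ \prod_{i=1}^m a_i(d,v_i)\le N .
\end{equation}
Do this in every filter. Fix a consistent $W_1$ and let $W_2$ vary. Then $d$ is constant, $u_i$ takes at most $a_i(d,v_i)$ values, and $u_m$ is a function of $u_i$. By \eqref{eq:count}, each filter output takes at most $M=N^{1/m}$ values.

The outputs of the $m$ message filters determine $W_2$. Hence $M$ is an integer, each of these outputs takes exactly $M$ values, and all $M^m$ combinations occur. In a message filter, the actual value of $d$ thus has $a_i(d,v_i)=M$ for every $i$. By \eqref{eq:count}, only one value of $d$ can have this property. So the set of values of $z_0$ is the same for every consistent $W_1$.

\emph{The demands.} For each message, prescribe $w_1,\dots,w_r$ in turn. Suppose that $z_{j-1}$ has the same set of values $S$ for every consistent $W_1$. Prescribe a value of $w_j$ that has at most $|S|$ preimages in $S\times\Sigma$. For a consistent $W_1$, the pair $(z_{j-1},z_j)$ lies in this preimage, and its first coordinate runs through all of $S$. So the preimage is the graph of a function on $S$, and $z_j$ is that function of $z_{j-1}$. In particular, $z_j$ also has a fixed set of values, and the induction continues.

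Now $W_1$ is fixed. The last cells $z_r$ of the different messages together determine $W_2$, so all these functions are injective. Thus each $z_j$ determines $z_0$. Take the outputs of the message filters as the messages of $\B$, and the outputs of the edge filters as its edge symbols. This solves $\B$ over an alphabet of size $M\ge2$.
\end{proof}

Part (b) is proved in Appendix B.

\begin{corollary}
\begin{enumerate}
\item[(a)] Given a two-unicast-$Z$ network and an integer $k$, it is undecidable whether $(k,1)$ is zero-error achievable.
\item[(b)] For some $k$, there is a two-unicast-$Z$ network in which $(k,1)$ is zero-error achievable but lies outside the closure of the rates of all linear codes over all finite fields.
\end{enumerate}
\end{corollary}
\begin{proof}
Solvability of general instances is undecidable \cite{Li}. There is also a solvable instance whose linear codes have rate at most $10/11$ over every finite field \cite{DFZ}. Apply Theorem~\ref{thm:red}.
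\end{proof}

\section{Conclusion and Open Questions}\label{sec:conc}

We have found the exact sum rate guaranteed by a GNS bound that exceeds the larger minimum cut by one, and have classified the cut-determined rate pairs outside a bounded set. The classification is not complete. The pairs with $\lceil R\rceil\in\{2,3\}$ and $R+R'>\lceil R\rceil+1$ remain open. A positive result for them would have to exploit a GNS bound that exceeds the larger minimum cut by two or more, whereas Theorem~\ref{thm:square} uses only one unit of excess.

In Theorem~\ref{thm:red}, the first rate grows with the instance. We do not know whether zero-error achievability is undecidable at some fixed rate pair, or whether non-linear codes are ever needed at rate $(2,1)$.

\appendices
\section{Proof of Lemma~\ref{lem:Z}}

Let $I$ be the row space of $\G_{11}$, and put
\[
V_0=\{x: x\G_{21}=0\},\qquad V_1=\{x:x\G_{21}\in I\}.
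\]
Let $\mu=\dim(V_0\G_{22})$, and let $\kappa$ be the codimension of $V_1$. Then $\sigma=r_1+\kappa+\mu$.

Choose $S_0\subseteq V_0$ of dimension $\min\{m_2,\mu\}$ on which $\G_{22}$ is injective. Let $S_1$ be a generic subspace of dimension $m_2-\dim S_0$ in the input space of $s_2$. Since $m_2\le r_2$, the space $S=S_0+S_1$ has dimension $m_2$ and $\G_{22}$ is injective on it. Moreover, $S\G_{21}\cap I=(S_1\cap V_1)\G_{21}$, whose dimension is at most
\[
\max\{0,\,m_2-\mu-\kappa\}\le r_1-m_1 .
\]
So some $m_1$-dimensional subspace of $I$ meets $S\G_{21}$ only in zero. Let $s_1$ signal into that subspace, and let $s_2$ signal in $S$. Then $t_1$ can decode, and $t_2$ can decode after removing the contribution of $W_1$. \qed

\section{Proof of Theorem~\ref{thm:red}(b)}

For a linear code, entropies are ranks, which we divide by the block length $n$. The constants in $O(\epsilon)$ depend only on $\B$.

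Let $Y$ be the $k$ cells that feed $t_1$. Since $Y$ determines $W_1$, we have $H(Y\mid W_1)\le\epsilon$. Restrict $W_2$ to the subspace on which it has no effect on $Y$. Then $H(W_2)\ge1-2\epsilon$, and $Y$ is a function of $W_1$ with $H(Y)\ge k-\epsilon$.

In a filter, write $v=(v_1,\dots,v_m)$. Then
\[
m-\epsilon\le H(v)\le H(v,d)\le m+1-\sum_{i=1}^m H(u_i\mid d,v),
\]
and each term of the sum is at least $H(u_m\mid W_1)$. So every filter has $H(u_m\mid W_1)\le(1+\epsilon)/m$. Given $W_1$, the outputs of the message filters determine $W_2$, so each of them also has $H(u_m\mid W_1)\ge1/m-O(\epsilon)$. For a message filter, the displayed inequalities are therefore tight up to $O(\epsilon)$. This gives
\[
H(d\mid v)=O(\epsilon),\qquad I(z_0;W_1\mid d,v)=O(\epsilon).
\]

Fix a message and put $Q_j=(d,v,w_1,\dots,w_j)$, which is a function of $W_1$. The bounds on $H(Y)$ and $H(d\mid v)$ give $H(w_j\mid Q_{j-1})\ge1-O(\epsilon)$. Assume inductively that $I(z_{j-1};W_1\mid Q_{j-1})=O(\epsilon)$. Since $w_j$ is a function of $W_1$, it follows that $H(w_j\mid z_{j-1},Q_{j-1})\ge1-O(\epsilon)$. Since $w_j$ is also a function of $(z_{j-1},z_j)$,
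\[
H(z_j\mid z_{j-1},Q_j)=H(z_j\mid z_{j-1},Q_{j-1})-H(w_j\mid z_{j-1},Q_{j-1})=O(\epsilon).
\]
The induction continues, because
\[
I(z_j;W_1\mid Q_j)\le I(z_{j-1};W_1\mid Q_{j-1})+H(z_j\mid z_{j-1},Q_j)=O(\epsilon).
\]
Thus $H(z_j\mid z_{j-1},W_1)=O(\epsilon)$ for every $j$.

Given $W_1$, the $m$ last cells $z_r$ determine $W_2$, and each has entropy at most $1/m+O(\epsilon)$. So each has entropy at least $1/m-O(\epsilon)$, and the same then holds for every $z_j$. Consequently $H(z_0\mid z_j,W_1)=O(\epsilon)$.

Set $W_1=0$, so that every cell is a linear map of $W_2$. Let $F_i$ be the output map of the filter of message $i$, and put $V_i=\bigcap_{i'\ne i}\ker F_{i'}$. Then $F_i$ is injective on $V_i$, and $\dim V_i\ge(1/m-O(\epsilon))n$. The space $L_i=\sum_jF_i(\ker z_j)$, with the sum taken over the demands for message $i$, has dimension $O(\epsilon)n$. Choose $V_i'\subseteq V_i$ of codimension $O(\epsilon)n$ with $F_i(V_i')\cap L_i=0$, and restrict $W_2$ to $\bigoplus_iV_i'$.

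The outputs $F_i$ are now independent, and each $z_j$ determines the corresponding $F_i$ exactly. The edge filters therefore form a linear code for $\B$, with messages of dimension at least $(1/m-O(\epsilon))n$ and edges of dimension at most $(1+\epsilon)n/m$. \qed

\end{document}
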